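\documentclass[aps,preprint]{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A short proof of Tops\o e's factorization theorem for Tsallis entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Measure of complexity, factorization, Tsallis entropy}

\begin{abstract}
Tops\o e showed that, among the complexity functions which come from a
normalized, analytic and strictly convex generator, only those of
\textit{Tsallis entropy} split into an analytic escort function and an
analytic surprise factor. We give a short proof by elementary calculus.
The factorization is differentiated on two letters, and the probabilities
of one letter are sent to zero in a fixed ratio. This shows that the second
derivative of the generator is a power. The two factors never have to be
determined, the classical entropy is not a separate case, and the proof
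applies to every fixed alphabet with at least two letters.
\end{abstract}
\maketitle

\section{Complexity and its generator}

This note has one aim: \textit{to see as directly as possible why
factorization of a complexity function forces a power law.} The result is
the main theorem of Tops\o e \cite{Topsoe06}, and it belongs to the theory
of games of complexity developed in \cite{Topsoe04}. Only the following
definitions are needed from that theory.

Let $A$ be a discrete \textit{alphabet}, finite or infinite, with at least
two letters. A \textit{generator} is a continuous, strictly convex function
$f$ on $[0,\infty[$ which is analytic on $]0,\infty[$ and satisfies
\begin{equation}
f(0)=f(1)=0\,,\qquad f'(1)=1\,. \label{norm}
\end{equation}
For probability distributions $P=(p_i)_{i\in A}$, chosen by Nature, and
$Q=(q_i)_{i\in A}$, chosen by the observer, the \textit{complexity} is
\begin{equation}
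\Phi(P\Vert Q)=\sum_{i\in A}
\left(q_i f\left(\frac{p_i}{q_i}\right)-f(p_i)\right). \label{Phi}
\end{equation}
A term with $q_i=0$ stands for its limit as $q_i\downarrow0$, and
$0\cdot\infty=0$. The associated \textit{entropy} is
$S(P)=\Phi(P\Vert P)=-\sum_i f(p_i)$.

The entropy of Tsallis \cite{Tsallis88} with parameter $q>0$ has the
generator $f_q$ below. We introduce a second function along with it:
\begin{equation}
f_q(x)=\frac{x^q-x}{q-1}\,,\qquad
\zeta_q(y)=\frac{y^{1-q}-1}{q-1}\,. \label{fq}
\end{equation}
At $q=1$ these formulas mean their limits, $x\ln x$ and $\ln\frac1y$, which
belong to the Boltzmann-Gibbs-Shannon entropy. Each $f_q$ satisfies
\eqref{norm} and has $f_q''(x)=qx^{q-2}>0$. Substitution gives
\begin{equation}
y f_q\left(\frac xy\right)-f_q(x)=x^q\zeta_q(y)\,. \label{easy}
\end{equation}
By our conventions this also holds when $x$ or $y$ is $0$, with
$\zeta_q(0)=\lim_{y\downarrow0}\zeta_q(y)\le\infty$.

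In \cite{Topsoe06} analyticity is stipulated on $[0,\infty[$. As the example
$x\ln x$ given there shows, it cannot be meant to hold at $0$ itself, so we
require it on $]0,\infty[$ only.

\section{Factorization}

Following \cite{Topsoe06}, we say that $\Phi$ \textit{factorizes} if
\begin{equation}
\Phi(P\Vert Q)=\sum_{i\in A}\xi(p_i)\zeta(q_i) \label{fact}
\end{equation}
for all distributions $P$ and $Q$ on $A$. Here the \textit{escort function}
$\xi$ and the \textit{surprise factor} $\zeta$ are functions on
$[0,\infty[$, possibly infinite at $0$, which are analytic on $]0,\infty[$
and satisfy $\xi(1)=1$ and $\zeta(1)=0$. Summing \eqref{easy} over the
letters shows that every Tsallis complexity factorizes.

Our proof of the converse combines three ideas which have been used
elsewhere. Amari \cite{Amari09} used mixed derivatives to characterize the
$\alpha$-divergences on positive measures. Jiao, Courtade, No, Venkat and
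Weissman \cite{Jiao14} showed in their Theorem~5 that, even on two letters,
only multiples of the Kullback-Leibler divergence are both Bregman
divergences and $f$-divergences. We recall the passage to zero in a fixed
ratio from their proof, whose parametrization they credit to J.~Liu.
Finally, the multiplicativity of scaling limits is a standard observation
in Karamata's theory of regular variation, and was applied to entropies by
Hanel and Thurner \cite{Hanel11}. No result from these works is assumed.

Suppose that \eqref{fact} holds, and put
\[
k(t)=tf''(t)\,,\qquad \eta(y)=-y\zeta'(y)\,.
\]
Take $P=(x,1-x)$ and $Q=(y,1-y)$ on two fixed letters, with $0<x,y<1$. Any
other letters have probability $0$ and contribute to \eqref{fact} only a
constant, which is finite because all the remaining terms are finite.
Differentiating once in $x$ and once in $y$, we get
\begin{equation}
\frac1y\,k\left(\frac xy\right)
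+\frac1{1-y}\,k\left(\frac{1-x}{1-y}\right)
=-\xi'(x)\zeta'(y)-\xi'(1-x)\zeta'(1-y)\,. \label{mixed}
\end{equation}
Fix $t>0$, set $x=ty$, multiply by $y$ and let $y\downarrow0$. The second
term on each side disappears, since $k$, $\xi'$ and $\zeta'$ are continuous
at $1$. What remains is
\begin{equation}
k(t)=\lim_{y\downarrow0}\xi'(ty)\,\eta(y)\qquad\mbox{for every }t>0\,.
\label{limit}
\end{equation}
Apply \eqref{limit} to each of the four brackets in the trivial identity
\[
\bigl[\xi'(sty)\,\eta(ty)\bigr]\,\bigl[\xi'(ty)\,\eta(y)\bigr]
=\bigl[\xi'(ty)\,\eta(ty)\bigr]\,\bigl[\xi'(sty)\,\eta(y)\bigr]\,.
\]
The result is
\begin{equation}
k(s)k(t)=k(1)k(st)\qquad\mbox{for all }s,t>0\,. \label{mult}
\end{equation}
By strict convexity $k$ is not identically zero, so the case $s=t$ shows
that $k(1)\neq0$. Put $q=1+k'(1)/k(1)$. Differentiating \eqref{mult} in $s$
at $s=1$ gives $tk'(t)=(q-1)k(t)$, and hence
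\[
k(t)=k(1)\,t^{q-1}\,.
\]

The constants are settled by \eqref{norm}. Taylor's formula at $1$ reads
\[
f(x)=x-1+\int_x^1\left(1-\frac xt\right)k(t)\,dt\,.
\]
Let $x\downarrow0$. As $k\ge0$ and $f(0)=0$, monotone convergence gives
$\int_0^1k(t)\,dt=1$. Therefore $q>0$ and $k(1)=q$, that is, $f''=f_q''$.
Since $f$ and $f_q$ have the same value and the same slope at $1$, they are
equal.

This completes the proof of Tops\o e's theorem:

\begin{theorem}
Let $A$ be a discrete alphabet with at least two letters and let $f$ be a
generator. The complexity function \eqref{Phi} factorizes if and only if $f$
is the Tsallis generator $f_q$ for some $q>0$, where $q=1$ is the
Boltzmann-Gibbs-Shannon case.
\end{theorem}

\section{Conclusions}

The power law comes from \eqref{limit}: a function of the ratio $x/y$ which
is a limit of products of a function of $x$ and a function of $y$ is
multiplicative, up to a constant.

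The proof in \cite{Topsoe06} takes a longer route. It first replaces the
equality of sums \eqref{fact} by an equality of individual terms. That step
is only indicated there, and it needs an argument, since terms such as
$p_i-q_i$ sum to zero without vanishing. The equality of terms is then
continued analytically, $\xi$ and $\zeta$ are expressed through a dual
generator and eliminated, and a symmetry argument reduces the resulting
equation to an additive and a multiplicative case. All of this is replaced
above by \eqref{mixed}-\eqref{mult}. The argument also uses less than the
hypotheses provide. It needs three derivatives of $f$ on $]0,\infty[$ and
one continuous derivative of $\xi$ and $\zeta$ on $]0,1]$, and it makes no
use of the values $\xi(1)$ and $\zeta(1)$.

Sometimes the equality of terms, $yf(x/y)-f(x)=\xi(x)\zeta(y)$ for all
$x,y>0$, is known from the start, as in Petersen's application of the
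theorem to composable entropies \cite{Petersen07}. A single differentiation
then suffices. Setting $x=1$ gives $\zeta(y)=yf(1/y)$, so the derivative in
$x$ at $x=1$, with $t=1/y$ and $q=\xi'(1)$, is the linear equation
$f'(t)=1+qf(t)/t$. Its only solution with $f(1)=0$ is given by the formula
for $f_q$ in \eqref{fq}, and continuity at $0$ with $f(0)=0$ forces $q>0$.

\end{document}
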